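# Undecidable covariance inequalities and parity tests for stable count laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance deficit of a homogeneous real-stable count law obeys linear inequalities that hold for every total count. Schubr used this structure for a confidence bound and a parity certificate. We show that the list of such inequalities cannot be effectively completed. For every sufficiently large fixed number of categories, no algorithm decides whether a rational linear inequality in the means and covariances holds for stable count laws of all degrees. The valid inequalities are not recursively enumerable, and the least degree of a counterexample has no computable bound. The obstruction reaches Schubr's parity threshold. If that threshold is raised by any fixed factor, then on a sufficiently large fixed alphabet it is undecidable whether a given corrected variance test guarantees positive parity in all degrees. Semidefiniteness and negative correlation describe the closure of the normalized moments exactly when there are at most four categories. We give an explicit further inequality for five categories, and show that for eight or more no finite system of polynomial inequalities describes this closure.

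**Keywords.** covariance inequalities; strongly Rayleigh measures; hyperbolic polynomials; parity; undecidability.

## 1 Introduction and relation to previous work

Consider a random count vector $A=(A_1,\dots,A_m)$ with fixed total $k$ and real-stable generating polynomial. Such vectors are the block counts of homogeneous strongly Rayleigh measures [2]. With $q=\mathbb EA/k$ and $Q=\operatorname{diag}(q)$, their first two normalized moments are recorded by

$$\Gamma=Q-\frac1k\operatorname{Cov}(A)=qq^T+Q^{1/2}DQ^{1/2}.$$

Here $D$ is the normalized covariance deficit studied by Schubr [1]. The confidence bound in that paper rests on $D\succeq0$. Its parity certificate applies when a reference margin is at least $a$ and $(k-1)\|D\|<a^2/(1-a^2)$. Negative correlation supplies the further constraints $\Gamma_{ij}\ge0$. A natural way to improve such results is to find all remaining constraints on two moments and build them into the tests. We ask whether this can be done uniformly in $k$.

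It cannot. Theorem 3.1 turns the halting problem into the validity of one linear inequality in $\Gamma$, on a fixed number of categories. Theorem 4.1 transfers this to parity tests, with counterexamples arbitrarily close to the threshold of [1]. Section 5 locates earlier obstructions at five and eight categories.

Undecidability of size-free inequalities is known in other settings. Hatami and Norine [3] proved it for graph homomorphism densities, and Acevedo, Blekherman, Debus and Riener [4] for polynomials in matrix traces. The closest results concern operators. They cover the entangled value of nonlocal games [5], membership in certain constant-sized sets of quantum correlations [6], and trace positivity of noncommutative polynomials, due to Mehta, Slofstra and Zhao [7, Theorem 1.3]. We borrow from [7] the idea of making multiplicities grow geometrically along a computation, so that one penalty constant controls all approximate solutions.

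These operator results bear on determinantal laws, for which $\Gamma$ is a Gram matrix of positive semidefinite matrices. They do not establish inequalities for general stable laws. A stable polynomial provides no operator product, and it may have no power with a definite determinantal representation [8]. Recognizing stability of a given polynomial is coNP-hard [9], but decidable. We know of no earlier undecidability result for the moments of stable laws.

Our argument uses the Helton–Vinnikov theorem [10, 11], which supplies matrices for two directions at a time. The matrices for different pairs need not be compatible. We therefore store a computation entirely in lists of roots, which do not depend on the choice of matrices. The main new step is a quadratic penalty that forces one list to be approximately the union of two others, with an error bound independent of the degree. The prime-power encoding of counters is classical [12], and replacing zero tests by branching checks goes back to Lincoln, Mitchell, Scedrov and Shankar [13].

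## 2 Stable counts and plane models

A *stable count law* of degree $k\ge2$ is a law on nonnegative integer vectors for which $p(z)=\mathbb E\prod_i z_i^{A_i}$ is homogeneous of degree $k$ and is nonzero whenever all $\operatorname{Im}z_i>0$. Put

$$\kappa=k-1,\qquad \Delta=\Gamma-qq^T,\qquad D=Q^{-1/2}\Delta Q^{-1/2},$$

where $D$ has zero rows and columns at categories with $q_i=0$. Since $\Gamma\mathbf 1=q$ and $\mathbf 1^Tq=1$, the inequalities

$$\sum_{i,j}c_{ij}\operatorname{Cov}(A_i,A_j)\le b_0k+\sum_i b_i\,\mathbb EA_i \tag{1}$$

are exactly those of the form $\operatorname{tr}(C\Gamma)\ge0$. We call one *valid* if it holds for all stable count laws on $m$ categories, of every degree.

For $x\in\mathbb R^m$ there are real numbers $\lambda_1(x)\ge\dots\ge\lambda_k(x)$, called the *eigenvalues* of $x$, such that

$$p(\mathbf 1+tx)=\prod_{j=1}^k(1+t\lambda_j(x)),\qquad \frac1k\sum_j\lambda_j(x)=q^Tx,\qquad \frac1k\sum_j\lambda_j(x)^2=x^T\Gamma x. \tag{2}$$

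See the proof of [1, Lemma 2.1]. In particular $\Gamma\succeq\Delta\succeq0$. If $x\ge0$ coordinatewise, then $p(\mathbf 1+tx)>0$ for $t\ge0$, so the eigenvalues of $x$ are nonnegative. Write

$$\langle x,y\rangle=x^T\Gamma y,\qquad |x|=\langle x,x\rangle^{1/2},\qquad N_f(x)=\Big(\frac1k\sum_j f(\lambda_j(x))^2\Big)^{1/2}.$$

We use the same notation for real symmetric $k\times k$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)/k$.

We need the Helton–Vinnikov theorem in the form given in [11]. *Let $h$ be a real ternary form of degree $k$ with $h(1,0,0)=1$, and suppose that $r\mapsto h(r,s,t)$ is real-rooted for all real $s,t$. Then $h(r,s,t)=\det(rI+sX+tY)$ for some real symmetric $k\times k$ matrices $X,Y$.*

Apply this to $p(r\mathbf 1+sx+ty)$. The resulting pair $(X,Y)$ is a *plane model* of $(x,y)$. The vector $r\mathbf 1+sx+ty$ and the matrix $rI+sX+tY$ have the same eigenvalues. By polarization, the model also preserves inner products among these vectors.

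Set

$$d(t)=\operatorname{dist}(t,\{0,1\}),\qquad \Pi(x,y)=\langle x,y\rangle+|x+y-\mathbf 1|^2.$$

**Lemma 2.1** (Estimates in a plane)**.**

*(a) We have $k^{-1}\sum_j(\lambda_j(x)-\lambda_j(y))^2\le|x-y|^2$. Hence $|N_f(x)-N_f(y)|\le|x-y|$ for every 1-Lipschitz $f$. Both statements also hold for matrices.*

*(b) Let $x,y\ge0$ have plane model $(X,Y)$, and let $Z_\pm$ be the positive and negative parts of $Z=X-Y$. Then*

$$|X-Z_+|^2=|Y-Z_-|^2\le\langle x,y\rangle .$$

*In particular $\langle x,y\rangle\ge0$.*

*(c) If $x,y\ge0$ and $\Pi(x,y)\le\eta^2$ with $\eta\ge0$, then $N_d(x)\le4\eta$. Thus every symmetric matrix with the eigenvalues of $x$ is within $4\eta$ of an orthogonal projection.*

*Proof.* For matrices, (a) is the Hoffman–Wielandt inequality. A plane model transfers it to vectors, for which it is also known from [14].

For (b), put $R=X-Z_+=Y-Z_-$. Since $Z_+Z_-=0$ and $X,Y\succeq0$,

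$$\langle X,Y\rangle=|R|^2+\langle X,Z_-\rangle+\langle Y,Z_+\rangle\ge|R|^2 .$$

In (c), both terms of $\Pi$ are nonnegative, so $|R|\le\eta$ and $|Z_++Z_--I|\le3\eta$. The scalar bound $d(t_+)\le\big||t|-1\big|$ gives $N_d(Z_+)\le3\eta$. Now apply (a). Rounding eigenvalues to $\{0,1\}$ produces the projection. □

The next fact is classical; the argument follows [15].

**Lemma 2.2** (Differences of projections)**.** *A real symmetric matrix $T$ is a difference of two orthogonal projections if and only if its spectrum lies in $[-1,1]$ and the eigenvalues $\lambda$ and $-\lambda$ have equal multiplicity for $0<\lambda<1$.*

*Proof.* If $T=P-R$, then $H=I-P-R$ satisfies $TH=-HT$ and $T^2+H^2=I$. Hence $\|T\|\le1$, and for $|\lambda|<1$ the matrix $H$ maps the $\lambda$-eigenspace injectively into the $(-\lambda)$-eigenspace.

Conversely, pair orthonormal eigenvectors for $\lambda$ and $-\lambda$, where $0<\lambda<1$. On each pair let $H$ be $\sqrt{1-\lambda^2}$ times the exchange of the two vectors. Let $H=I$ on $\ker T$ and $H=0$ on the $\pm1$-eigenspaces. The same two identities hold, so $(I\pm T-H)/2$ are projections with difference $T$. □

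Our counterexamples are *determinantal laws*

$$p(z)=\det\Big(\sum_i z_iM_i\Big),\qquad M_i\succeq0\text{ real},\qquad \sum_iM_i=I. \tag{3}$$

The coefficients are nonnegative by Cauchy–Binet. Stability holds because a matrix with positive definite imaginary part is invertible. For these laws, $x$ has the eigenvalues of $\sum_ix_iM_i$, and $\Gamma_{ij}=\langle M_i,M_j\rangle$.

## 3 Undecidable covariance inequalities

A *two-counter machine* has finitely many states and two nonnegative integer counters. At each state it halts, increments a counter, or tests a counter. A test decrements a positive counter and moves to one state, and moves to another state if the counter is zero. On input $n$ the machine starts in state $s_0$ with counters $(n,0)$. There is such a machine whose set of halting inputs is complete among recursively enumerable sets [12, Chapter 14]. We call it *universal*.

**Theorem 3.1** (Halting as a covariance inequality)**.** *For a two-counter machine with $\ell$ states, there is an integer $m_0\le1000(\ell+3)$ with the following property. Given $m\ge m_0$ and $n\ge0$, one can compute a rational symmetric $m\times m$ matrix $C_n$ such that:*

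*(a) if the machine does not halt on $n$, every stable count law on $m$ categories satisfies $\Gamma_{11}\le\operatorname{tr}(C_n\Gamma)$;*

*(b) if it halts on $n$, some determinantal law on $m$ categories satisfies $\Gamma_{11}>0=\operatorname{tr}(C_n\Gamma)$.*

The right side vanishes in (b). Both alternatives therefore persist if that side is multiplied by any function of $k$ that is at least one.

**Corollary 3.2** (No complete list of inequalities)**.** *There is an absolute constant $m_0$ such that, for each fixed $m\ge m_0$, validity of (1) with rational coefficients is complete among co-recursively-enumerable problems. In particular, no sound, recursively axiomatized proof system proves all valid instances. The least degree of a counterexample to an invalid instance is not bounded by any computable function of its coefficients.*

*Proof.* For fixed $k$, the existence of a stable counterexample is a first-order statement over the reals, so it is decidable by Tarski's theorem. Searching over $k$ enumerates the invalid instances. Theorem 3.1 for a universal machine gives hardness. A complete proof system or a computable degree bound would decide validity. □

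The same reduction applies to every class of stable laws that contains the laws (3).

### 3.1 Adding spectra with a quadratic penalty

For nonnegative vectors $x,y,z$, the formal *relation* $z\simeq x\oplus y$ will express that the nonzero eigenvalues of $z$ are those of $x$ together with those of $y$. Each relation has five private auxiliary vectors $u,u',v,v',w\ge0$. Its *penalty* is

$$\begin{aligned}&\langle x,y\rangle+\langle x+y,z\rangle+|x+y+z+w-\mathbf 1|^2\\&\qquad+|x+y-z-2u+2v|^2+\Pi(u,u')+\Pi(v,v').\end{aligned} \tag{4}$$

Every term is nonnegative.

**Lemma 3.3.** *Suppose the penalty (4) is at most $\eta^2$, where $\eta\ge0$. If $f$ is 1-Lipschitz and vanishes on $(-\infty,0]$, then*

$$\Big|N_f(z)-\sqrt{N_f(x)^2+N_f(y)^2}\Big|\le44\eta .$$

*Proof.* Put $b=x+y$. Take a plane model of $(x,y)$, with $Z_\pm$ as in Lemma 2.1(b). Since $f(0)=0$,

$$N_f(Z_++Z_-)^2=N_f(Z_+)^2+N_f(Z_-)^2 .$$

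The matrices $Z_+$, $Z_-$ and $Z_++Z_-$ are within $\eta$, $\eta$ and $2\eta$ of $X$, $Y$ and $X+Y$. Therefore

$$\Big|N_f(b)-\sqrt{N_f(x)^2+N_f(y)^2}\Big|\le(2+\sqrt2)\eta\le4\eta. \tag{5}$$

It remains to compare $b$ with $z$. Let $h(t)=(t-1)_+$. The vector $\mathbf 1-z-w$ has no eigenvalue above one and is within $\eta$ of $b$. Hence $N_h(b)\le\eta$, and likewise $N_h(z)\le\eta$. The function $\tilde f(t)=f(\min\{t,2-t\})$ is 1-Lipschitz, vanishes outside $(0,2)$, and satisfies $|f-\tilde f|\le2h$.

Take a plane model $(U,V)$ of $(u,v)$. By Lemma 2.1(c), there are projections $P,R$ within $4\eta$ of $U,V$. Consider the five numbers

$$N_f(b),\quad N_{\tilde f}(b),\quad N_{\tilde f}(b-z),\quad N_{\tilde f}(2u-2v),\quad N_{\tilde f}(2P-2R).$$

Consecutive differences are at most $2\eta$, $\eta$, $\eta$ and $16\eta$ in absolute value. The first bound follows from $N_h(b)\le\eta$. The second follows from Lemma 2.1(b) in a plane model of $(b,z)$, because $\tilde f(t_+)=\tilde f(t)$. The last two follow from Lemma 2.1(a).

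Exchanging $b$ with $z$ and $u$ with $v$ shows that $N_f(z)$ is within $20\eta$ of $N_{\tilde f}(2R-2P)$. Lemma 2.2 gives $N_{\tilde f}(2P-2R)=N_{\tilde f}(2R-2P)$. Thus $|N_f(b)-N_f(z)|\le40\eta$, and (5) completes the proof. □

### 3.2 Counter machines as scaling rules

Encode counters $(i,j)$ by $t=2^{-i}3^{-j}$, and name each counter by its prime $c\in\{2,3\}$. Add four states $o,o_2,o_3,o_6$ to those of the machine. A *rule*

$$s(t)\leftarrow s_1(c_1t),\ s_2(c_2t) \tag{6}$$

derives its left side from its two premises, for any $t>0$. The only axiom is $o(1)$. The auxiliary rules are

$$o_c(t)\leftarrow o(t),\qquad o_c(t)\leftarrow o_c(ct)\qquad(c=2,3),$$

$$o_6(t)\leftarrow o_3(t),\qquad o_6(t)\leftarrow o_6(2t).$$

A machine state $s$ contributes the following rules.

- If it halts: $s(t)\leftarrow o_6(t)$.
- If it increments $c$ and moves to $s'$: $s(t)\leftarrow s'(t/c),\ o_6(t)$.
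- If it tests $c$, moving to $s'$ after a decrement and to $s''$ on zero: the two rules $s(t)\leftarrow s'(ct)$ and $s(t)\leftarrow s''(t),\ o_{5-c}(t)$.

By repeating premises and rules, we arrange that every rule has two premises and every state other than $o$ heads exactly two rules. Repeated copies are treated as distinct. All multipliers belong to $\{1/3,1/2,1,2,3\}$.

Let $W_s$ be the set of $t$ for which $s(t)$ has a finite derivation. Then $W_o=\{1\}$, $W_{o_c}=\{c^{-i}:i\ge0\}$ for $c=2,3$, and $W_{o_6}=\{2^{-i}3^{-j}:i,j\ge0\}$. For a machine state,

$$W_s=\{2^{-i}3^{-j}:\text{the machine halts from state }s\text{ with counters }(i,j)\}. \tag{7}$$

Indeed, the listed sets are closed under the rules, and the reverse inclusion follows by induction on the running time. In particular, each $W_s$ consists of reciprocals of positive integers.

Define

$$f_s(t)=\tfrac12\min\big\{(t_+)^2,\ \operatorname{dist}(t,W_s\cup\{0\})\big\}.$$

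The quadratic cutoff matches the spacing of the reciprocals near $t$.

**Lemma 3.4.** *Each $f_s$ is 1-Lipschitz and vanishes on $(-\infty,0]$. We have $f_o\le d/2$. If $t$ is the reciprocal of a positive integer and $t\notin W_s$, then $f_s(t)\ge t^2/4$. For every rule (6) and every real $t$,*

$$f_s(t)\le144\max\{f_{s_1}(c_1t),f_{s_2}(c_2t)\}. \tag{8}$$

*Proof.* On $[0,1]$, both functions in the minimum are 2-Lipschitz. On $[1,\infty)$ the minimum is the distance, which is at most $t$. This gives the Lipschitz bound. The vanishing and the bound on $f_o$ are immediate. The distance from $1/N$ to zero or to any other reciprocal is at least $1/(2N^2)$, which gives the lower bound.

For (8), assume $t>0$ and put $\mu=2\max_i f_{s_i}(c_it)$. Since $2f_s(t)\le\min\{t^2,t\}$, we may assume $\mu<t^2/144$ and $\mu<t/6$. Then $\mu<(c_it)^2$, so there are numbers $t_i$ with

$$c_it_i\in W_{s_i}\cup\{0\},\qquad |t-t_i|\le\mu/c_i\le3\mu .$$

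Both $t_i$ exceed $t/2$. Hence $c_it_i\in W_{s_i}$ and $1/t_i\in\frac16\mathbb Z$. But

$$|1/t_1-1/t_2|\le24\mu/t^2<1/6 .$$

Thus $t_1=t_2$, and the rule puts this number in $W_s$. Consequently $2f_s(t)\le3\mu$. □

### 3.3 Amplification along a derivation

Introduce *primary* vector variables $x_s$ for each state, $x_r$ for each rule, and two more, $x_*$ and $y_*$. For each state $s\ne o$, with rules $r,r'$, impose

$$x_s\simeq x_r\oplus x_{r'}. \tag{9}$$

For each premise $s_i(c_it)$ of each rule $r$, introduce fresh primary variables $y_1,\dots,y_{20}$ and $y'_0,\dots,y'_{20}$. Put $y_0=c_ix_r$ and impose

$$y'_j\simeq y_j\oplus0,\qquad y_{j+1}\simeq y_j\oplus y'_j\quad(0\le j<20),\qquad x_{s_i}\simeq y_{20}\oplus y'_{20}. \tag{10}$$

These relations demand $2^{20}$ copies of a premise for each use of the rule. The input enters through

$$x_{s_0}\simeq2^{-n}x_*\oplus y_*. \tag{11}$$

Let $\mathcal E_n$ be the sum of the penalties of (9)–(11), plus $\Pi(x_o,x'_o)+\Pi(x_*,x'_*)$ with two further auxiliary vectors.

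Each chain (10) has 41 new primary variables and 41 relations, so it uses 246 new vectors. Each state other than $o$ therefore accounts for $4\cdot246+8=992$ vectors. Ten others remain. We set

$$m_0=992(\ell+3)+11,$$

so that there are $m_0-1$ vector variables.

**Lemma 3.5** (A degree-free penalty bound)**.** *Suppose the machine does not halt on $n$, and put $K_n=2^{38+4n}$. For every stable count law and every assignment of nonnegative vectors to the variables,*

$$|x_*|^2\le K_n\mathcal E_n .$$

*Proof.* Put $\eta=\mathcal E_n^{1/2}$ and $F=\max_sN_{f_s}(x_s)$. Lemma 3.3 applies to every relation.

Fix a chain (10), and let $a_j=N_{f_{s_i}}(y_j)$. For $j<20$, its first two relations give $a_{j+1}\ge\sqrt2\,a_j-88\eta$. Since $213(\sqrt2-1)>88$,

$$a_{j+1}-213\eta\ge\sqrt2\,(a_j-213\eta).$$

The last relation gives $a_{20}\le F+44\eta$. Therefore

$$N_{f_{s_i}}(c_ix_r)=a_0\le F/1024+214\eta. \tag{12}$$

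Squaring (8) and averaging over the eigenvalues of $x_r$ yields

$$N_{f_s}(x_r)^2\le144^2\sum_{i=1}^2N_{f_{s_i}}(c_ix_r)^2 .$$

Together with (9) and (12), this shows that every $s\ne o$ satisfies

$$N_{f_s}(x_s)\le288\,(F/1024+214\eta)+44\eta\le F/2+61676\eta .$$

Also $N_{f_o}(x_o)\le2\eta$ by Lemma 2.1(c). Since $F$ is finite, it follows that $F\le123352\eta$.

Put $t=2^{-n}$. Relation (11) gives $N_{f_{s_0}}(tx_*)\le F+44\eta$. By (7), $t\notin W_{s_0}$, so $f_{s_0}(t)\ge t^2/4$. We claim that every real $\lambda$ satisfies

$$|\lambda|\le t^{-2}\big(4f_{s_0}(t\lambda)+5d(\lambda)\big).$$

This is clear if $d(\lambda)=|\lambda|$. Otherwise $d(\lambda)=|\lambda-1|$, and the claim follows from $t^2/4\le f_{s_0}(t\lambda)+d(\lambda)$ and $|\lambda|\le1+d(\lambda)$.

Apply the claim to the eigenvalues of $x_*$. Since $N_d(x_*)\le4\eta$,

$$|x_*|\le t^{-2}\big(4(F+44\eta)+20\eta\big)\le2^{19+2n}\eta .\qquad\square$$

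**Lemma 3.6** (An exact solution)**.** *Suppose the machine halts on $n$. For some $k\ge2$, the variables can be assigned real symmetric $k\times k$ matrices between $0$ and $I$ so that $x_*$ is a rank-one projection and $\mathcal E_n=0$, with $\mathbf 1$ read as $I$.*

*Proof.* Take a finite derivation tree for $s_0(2^{-n})$. Give each node at depth $h$ multiplicity $2^{20h}$. Let $\nu_s$ be the resulting multiset of values at nodes with state $s$. Let $\nu_r$ be the multiset of values at nodes where rule $r$ is applied. All values lie in $(0,1]$, and $\nu_o$ consists of ones.

We have $\nu_s=\nu_r+\nu_{r'}$ in (9). Write $\nu_{r,i}$ for the image of $\nu_r$ under multiplication by $c_i$. Distinct nodes have distinct $i$th children, so $\nu_{s_i}$ contains $2^{20}$ copies of $\nu_{r,i}$.

Assign $\nu_s$ to $x_s$ and $\nu_r$ to $x_r$. In (10), assign $2^j$ copies of $\nu_{r,i}$ to $y_j$ for $1\le j\le20$, and to $y'_j$ for $j<20$. Assign the remainder of $\nu_{s_i}$ to $y'_{20}$. Finally, assign $\{1\}$ to $x_*$, and assign $\nu_{s_0}$ with one copy of $2^{-n}$ removed to $y_*$.

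Represent each primary variable by a diagonal matrix that carries its multiset on a private block of coordinates and vanishes elsewhere. In any relation, the arguments $X,Y,Z$ then occupy disjoint blocks and have entries in $[0,1]$. Thus $\langle X,Y\rangle=\langle X+Y,Z\rangle=0$, and we may take $w=I-X-Y-Z$.

The spectrum of $(X+Y-Z)/2$ is symmetric and lies in $[-1/2,1/2]$. Lemma 2.2 writes this matrix as a difference $u-v$ of projections. Take $u',v',x'_o,x'_*$ to be the complements of the projections $u,v,x_o,x_*$. Every term of $\mathcal E_n$ vanishes. □

*Proof of Theorem 3.1.* Number the variables $x_1,\dots,x_{m_0-1}$, with $x_1=x_*$, and substitute $x_i=m_0e_i$. Then $\mathcal E_n$ is a rational linear function of $\Gamma$, and $|x_*|^2=m_0^2\Gamma_{11}$. Define $C_n$ by

$$\operatorname{tr}(C_n\Gamma)=K_n\mathcal E_n/m_0^2 .$$

Lemma 3.5 proves (a).

For (b), let $X_i$ be the matrices from Lemma 3.6. Put

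$$M_i=X_i/m_0\quad(i<m_0),\qquad M_{m_0}=I-\sum_{i<m_0}M_i\succeq0, \tag{13}$$

and $M_i=0$ for $i>m_0$. Under the law (3), the vector $m_0e_i$ is represented by $X_i$, and $\mathbf 1$ by $I$. Hence $\mathcal E_n=0$ and $|x_*|^2=1/k>0$. □

## 4 From covariance inequalities to parity tests

Give category $m$ the binary label one and all others the label zero. Put $g=1-2q_m$. By (2),

$$\mathbb E(-1)^{A_m}=\prod_j\big(1-2\lambda_j(e_m)\big),$$

and the numbers $\lambda_j(e_m)$ have mean $q_m$ and variance $\Delta_{mm}$. By Cauchy–Schwarz, none differs from the mean by more than $\sqrt{\kappa\Delta_{mm}}$. Parity is therefore positive whenever

$$g>0,\qquad 4\kappa\Delta_{mm}<g^2. \tag{14}$$

Theorem 4.1 of [1] verifies this variance test from the assumptions $g\ge a$ and $\kappa\|D\|<a^2/(1-a^2)$.

A *corrected variance test* also uses the moments of the other categories. It is specified by rational symmetric matrices $B,C$, and accepts when

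$$g>0,\qquad 4\kappa\Delta_{mm}+q^TBq+\operatorname{tr}(C\Delta)<g^2. \tag{15}$$

**Theorem 4.1** (Undecidability just above the parity threshold)**.** *Let $m_0$ correspond to a universal machine. Fix $m\ge m_0+2$, $0<a<1$ and $\varepsilon>0$. No algorithm decides from $B,C$ whether every stable count law on $m$ categories, of any degree, that passes (15) and satisfies*

$$g\ge a,\qquad \kappa\|D\|<(1+\varepsilon)\frac{a^2}{1-a^2} \tag{16}$$

*has positive parity. The problem is also undecidable without the restriction (16).*

For $\varepsilon=0$ in (16), the answer is always yes by [1, Theorem 4.1].

*Proof.* Keep $x_i=m_0e_i$. Put $b=e_1+\dots+e_{m_0}$ and $\pi=q^Tb$, so that $|b-\pi\mathbf 1|^2=b^T\Delta b$. Write $\mathcal E_n[c]$ for $\mathcal E_n$ with the vector $c$ in place of $\mathbf 1$. Use the correction

$$\Psi_n=2K_n\big(\mathcal E_n[b]+m_0\,b^T\Delta b\big)-|x_*|^2 .$$

Since $\Gamma=qq^T+\Delta$, it has the form required in (15), with computable $B,C$.

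Suppose the machine does not halt on $n$. For $t>0$, Lemma 3.5 applied to the vectors $x_i/t$ gives $|x_*|^2\le K_n\mathcal E_n[t\mathbf 1]$. By continuity this holds for $t=0$ as well. Each squared norm containing $\mathbf 1$ has its own auxiliary variable, so there are fewer than $m_0$ of them. Hence

$$\mathcal E_n[\pi\mathbf 1]\le2\mathcal E_n[b]+2m_0|b-\pi\mathbf 1|^2 .$$

Thus $\Psi_n\ge0$ for every stable law. Test (15) implies (14), and parity is positive.

Suppose instead that the machine halts, and put $\bar q=(1-a)/2$. Replace the matrices (13) by direct sums of enough copies that their size $k$ satisfies $k\bar q>1/2$. This leaves their normalized inner products unchanged. Keep $k$ fixed. For small $\pi>0$, put $\beta=(k\bar q-\tfrac12-\pi^3)/\kappa\in[0,\bar q]$ and define

$$M'_i=\pi M_i\quad(i\le m_0),\qquad M'_m=\operatorname{diag}\big(\tfrac12+\pi^3,\beta,\dots,\beta\big),\qquad M'_{m-1}=(1-\pi)I-M'_m .$$

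All other $M'_i$ are zero. The matrix $M'_m$ perturbs the boundary example of [1, Proposition 4.3]. For small $\pi$ these matrices define a law (3), with $g=a$ and parity

$$-2\pi^3(1-2\beta)^\kappa<0 .$$

The vectors $b$ and $x_i$ are now represented by $\pi$ times their previous matrices. Thus $\mathcal E_n[b]=b^T\Delta b=0$, and $\Psi_n=-\gamma\pi^2$ for some $\gamma>0$ independent of $\pi$. Also $4\kappa\Delta_{mm}=(a+2\pi^3)^2$. The law therefore passes (15) for small $\pi$.

For $i\le m_0$ we have $M'_i\preceq\pi I$, so $\Delta_{ii}\le\Gamma_{ii}\le\pi q_i$. Moreover $\Delta_{m-1,m-1}=\Delta_{mm}$. Since $D\succeq0$,

$$\kappa\|D\|\le\kappa\operatorname{tr}D\le\kappa m_0\pi+\frac{(a+2\pi^3)^2}{4}\Big(\frac1{\bar q}+\frac1{1-\bar q-\pi}\Big).$$

As $\pi\downarrow0$, the right side tends to $a^2/(1-a^2)$. Hence (16) holds for small $\pi$. The test thus guarantees positive parity exactly when the machine does not halt, with or without (16). □

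## 5 Obstructions on small alphabets

Let $\mathcal G_m$ be the closure of the set of matrices $\Gamma$ of stable count laws on $m$ categories, over all degrees. Let $\mathcal D_m$ consist of the positive semidefinite, entrywise nonnegative matrices with total sum one. Section 2 gives $\mathcal G_m\subseteq\mathcal D_m$, so $\mathcal G_m$ is compact. Merging categories preserves stability. It maps $\mathcal G_m$ linearly onto $\mathcal G_{m'}$ for $m'\le m$.

**Proposition 5.1** (A first missing inequality)**.** *We have $\mathcal G_m=\mathcal D_m$ if and only if $m\le4$. Every stable count law on five categories, indexed modulo five, satisfies*

$$\sum_i|\operatorname{Cov}(A_i,A_{i+1})|\le\frac k4+\frac12\sum_i|\operatorname{Cov}(A_i,A_{i+2})|. \tag{17}$$

*Proof.* For $m\le4$, every positive semidefinite nonnegative matrix is a sum of matrices $vv^T$ with $v\ge0$ [16]. A member of $\mathcal D_m$ is therefore a convex combination $\sum_jw_jv_jv_j^T$ with probability vectors $v_j$. The laws $\prod_j(v_j^Tz)^{k_j}$ approximate it as $k_j/k\to w_j$.

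For (17), Newton's identities show that $k^{-1}\sum_j\lambda_j(x)^3$ is a cubic form in $x$. Let $\tau$ be its symmetric trilinear form. A plane model gives

$$\tau(\mathbf 1,x,y)=\langle x,y\rangle,\qquad \tau(x,y,y)=\operatorname{tr}(XY^2)/k\ge0\quad\text{if }x\ge0 .$$

This positivity also underlies Schweighofer's relaxation of hyperbolicity cones [17]. With $\omega_i=\theta_{i-2}+\theta_{i+2}$, we have the polynomial identity

$$\Big(\sum_j\theta_j\Big)\sum_i\big(\theta_i^2-2\theta_i\theta_{i+1}+4\theta_i\theta_{i+2}\big)=\sum_i\theta_i\Big[\big(\theta_i-\theta_{i-1}-\theta_{i+1}+\tfrac12\omega_i\big)^2+\tfrac{15}4\omega_i^2\Big].$$

By dihedral symmetry, it suffices to compare the coefficients of $\theta_0^3$, $\theta_0^2\theta_1$, $\theta_0^2\theta_2$, $\theta_0\theta_1\theta_2$ and $\theta_0\theta_1\theta_3$. On both sides they are $1,-1,5,0,6$. Applying the linear map $\theta_i\theta_j\theta_l\mapsto\tau(e_i,e_j,e_l)$ gives

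$$0\le\sum_i(\Gamma_{ii}-2\Gamma_{i,i+1}+4\Gamma_{i,i+2})=1-4\sum_i\Gamma_{i,i+1}+2\sum_i\Gamma_{i,i+2}.$$

This is (17), since $k\Gamma_{ij}=|\operatorname{Cov}(A_i,A_j)|$ for $i\ne j$.

The circulant matrix with first row $(5,3,0,0,3)/55$ has eigenvalues $(5+6\cos(2\pi j/5))/55>0$, so it belongs to $\mathcal D_5$. It violates the last inequality. Padding with zeros and merging categories handles $m>5$. □

For product laws, the Motzkin–Straus theorem [18] gives (17) without its last sum. Laurent and Piovesan [19], building on an example of Frenkel and Weiner, showed that some members of $\mathcal D_5$ are not limits of Gram matrices of positive semidefinite matrices. Proposition 5.1 gives an explicit separation for all stable laws.

**Proposition 5.2** (No finite polynomial description)**.** *For $m\ge8$, the set $\mathcal G_m$ is not semialgebraic. In particular, it is not a projection of the feasible set of a semidefinite program.*

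*Proof.* By merging, it suffices to treat $m=8$. Put $u_j=4e_j$ and $u'_j=4e_{j+4}$ for $1\le j\le4$, and define

$$\mathcal F_t(\Gamma)=\sum_{j=1}^4\Pi(u_j,u'_j)+|(u_1-u_2)-(u_3-u_4)-t\mathbf 1|^2 .$$

Let $\mathcal T$ be the set of $t\in(0,1)$ for which $\mathcal F_t$ vanishes somewhere on $\mathcal G_8$. If $\mathcal G_8$ were semialgebraic, $\mathcal T$ would be a finite union of points and intervals. We show that it is countably infinite.

For $n\ge2$, let $T=\operatorname{diag}(1-2j/n)_{j=0}^{n-1}$. Lemma 2.2 gives projections with $T=P_1-P_2$ and $T-I/n=P_3-P_4$. The law (3) with $M_j=P_j/4$ and $M_{j+4}=(I-P_j)/4$ shows that $1/n\in\mathcal T$.

Now let $t\in\mathcal T$, and take laws with $\eta^2=\mathcal F_t\to0$. By Lemma 2.1, the eigenvalue distribution of $u_1-u_2$ is within $8\eta$, in quadratic Wasserstein distance, of that of a difference of projections. It is also within $9\eta$ of the translate by $t$ of another such distribution. Take a subsequential weak limit. By Lemma 2.2, its support $L$ lies in $[t-1,1]$. Its restriction to $(-1,1)$ is symmetric about zero, and its restriction to $(t-1,t+1)$ is symmetric about $t$. Hence

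$$\lambda\in L\setminus\{1\}\Rightarrow-\lambda\in L,\qquad \lambda\in L\setminus\{t-1\}\Rightarrow2t-\lambda\in L .$$

For $\lambda\in L$, it follows that $\lambda+2t\in L$ unless $\lambda\in\{1,1-t\}$. Similarly $\lambda-2t\in L$ unless $\lambda\in\{t-1,2t-1\}$. Since $L$ is bounded, each of its points is congruent to both $1$ and $-1$ modulo $t$. As $L$ is nonempty, $2/t$ is an integer. □

For Hilbert space operators, the discreteness of scalar sums of four projections is established in Kruglyak, Rabanovich and Samoilenko [20]. The proof above shows that it survives for limits of stable laws, where four projections need not exist on a common space.

## 6 Scope

The undecidability results concern exact statements that are uniform in the degree. For one specified $k$, the corresponding questions with rational data are decidable. We make no claim about validity up to a fixed additive error in $\Gamma$, or about the sample size of the confidence bound in [1].

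Theorem 4.1 limits the recognition of sound tests. The sound tests in its reduction imply (14), so they are not proposed as stronger certificates. Individual new constraints can still be proved, as (17) shows.

We have not minimized $m_0$. We do not know whether $\mathcal G_m$ is semialgebraic for $m=5,6,7$, or whether the coefficient $1/2$ in (17) is optimal.

## Disclosure of AI assistance

This note was written by an AI system. Its proofs have not been refereed or formally verified.
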